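# Dimension-free PAC-Bayesian Gaussian approximation for martingales with proportional covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study families of martingales formed by the linear functionals of norm at most one of a Hilbert space valued martingale whose conditional covariances are predictable multiples of a fixed operator. Suppose that the increments have norm at most $b$. We couple the whole family, up to time $N$, with one time-changed Brownian motion so that, with probability $1-\delta$, every posterior average has error $O\big(b\ln^2(N/\delta)(\mathrm{KL}+\ln(N/\delta))\big)$. The constant depends on neither the dimension nor the covariance. Under the corresponding covariance condition, truncation gives versions for unbounded martingales and for conditionally symmetric sequences. For a class of at most $N$ hypotheses, the worst-case coupling error equals its factorization norm up to logarithmic factors. As an application, the unnormalized empirical distribution process of an i.i.d. sample in $\mathbb R^d$ is approximated by a Kiefer process with almost sure error $O(\ln^{d+3}n)$.

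**MSC:** 60F17; 60G42; 60E15

**Keywords:** PAC-Bayesian inequality; martingale; strong approximation; conditionally symmetric random variables; factorization norm

## 1 Introduction

This paper proves a PAC-Bayesian strong approximation theorem. A PAC-Bayesian inequality controls a family of random sums $M_n(h)$ through its averages over data-dependent distributions $\rho$, at the price of the relative entropy of $\rho$ to a prior. Seldin *et al.* [2] obtained such an inequality for martingales with bounded jumps. Wang *et al.* [1] treated locally square integrable martingales and conditionally symmetric sequences, and Chugg *et al.* [3] developed a general time-uniform theory. For martingales with variance of order $n$, these bounds have leading order $\sqrt{n\,\mathrm{KL}}$. They are computed from the variations of the individual martingales. Hence they do not see the correlations between hypotheses, and they do not identify the distribution of the family.

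To identify that distribution, one wants a single Gaussian process that stays close to the whole family. For real i.i.d. sums with an exponential moment, Komlós, Major and Tusnády [4] achieved the error $O(\ln n)$. Zaitsev [5] extended this to independent vectors, with constants that grow polynomially in the dimension. Berkes *et al.* [6] obtained optimal polynomial rates for a class of real stationary sequences. For martingales the classical tool is the Skorokhod embedding [7], which does not go below $n^{1/4}$. Recent high-dimensional results concern the sum at one time. They include Wasserstein bounds [8–10], Yurinskii couplings [11, 12], and bounds over rectangles [13].

Here we obtain a polylogarithmic error, simultaneously over time and over posteriors, with no dependence on the dimension and no lower bound on the covariance. The assumptions are a bound on the increments in a Hilbert norm and proportionality of the conditional covariances. We show that the Hilbert norm is the correct measure of size, up to logarithms. The result resembles Banaszczyk's vector balancing theorem [14], which also turns a Euclidean bound on the summands into a nearly dimension-free bound on many linear functionals.

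Section 2 contains the theorems and some comments on them. Section 3 contains the proofs.

## 2 Main results

Let $\mathcal X$ be a real separable Hilbert space with inner product $x\cdot y$ and norm $|x|$. The hypothesis space $\mathbb H$ is its closed unit ball. Any space mapped measurably into this ball is also covered, because relative entropy decreases under maps. For $x\in\mathcal X$ and a distribution $\rho$ on $\mathbb H$, write
$$x(h)=h\cdot x,\qquad x(\rho)=\mathbb E_{\rho(h)}[x(h)].$$
Let $(X_k)$ be an $\mathcal X$-valued sequence adapted to $(\mathcal F_k)$, and let $M_n=\sum_{k\le n}X_k$. Priors are nonrandom. The letters $C,c$ denote positive absolute constants. Throughout, $N\ge2$, $0<\delta<1$, and
$$\ell=2\ln(N+1)+\ln\frac2\delta .$$

Our starting point is the following result. In it, $[M]_n(\rho)$ and $\langle M\rangle_n(\rho)$ are the $\rho$-averages of the total and predictable quadratic variations of $M_n(h)$.

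**Theorem 2.1** (Wang *et al.* [1]) *Suppose that each $(M_n(h))$ is a locally square integrable martingale. Fix a prior $\mu$ and $\lambda>0$. With probability at least $1-\delta$, for all $n\le N$ and all $\rho$,*
$$|M_n(\rho)|\le\frac\lambda2\left(\frac{[M]_n(\rho)}3+\frac{2\langle M\rangle_n(\rho)}3\right)+\frac{\mathrm{KL}(\rho\|\mu)+\ell}{\lambda}.$$

We shall subtract a Brownian motion from $M_n$ so that the variation term disappears.

Let $\Sigma$ be a nonrandom nonnegative operator on $\mathcal X$ with trace one. It may be singular or have infinite rank. A *$\Sigma$-Brownian motion* is a continuous centered Gaussian process $(B_t)$ in $\mathcal X$ with
$$\mathbb E\,B_t(h)B_{t'}(h')=(t\wedge t')\,h\cdot\Sigma h'.$$
All couplings below are built on an extension of the probability space.

### 2.1 Martingales

Assume that, for some predictable scalars $w_k\ge0$,
$$\mathbb E[X_k|\mathcal F_{k-1}]=0,\qquad \mathbb E[X_k\otimes X_k|\mathcal F_{k-1}]=w_k\Sigma. \tag{2.1}$$
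Then $A_n=\sum_{k\le n}w_k$ is the scalar predictable quadratic variation of $M$. Every other feature of the conditional laws may depend on the past in an arbitrary way.

**Theorem 2.2** *Assume (2.1) and $|X_k|\le b$. Given $N$ and $\delta$, there are a $\Sigma$-Brownian motion $B$ and an event $\Omega_0$ of probability at least $1-\delta/2$ such that, for every $h\in\mathbb H$,*
$$\mathbb E\left[\mathbf 1_{\Omega_0}\exp\left(\frac{\max_{n\le N}|M_n(h)-B_{A_n}(h)|}{Cb\,\ell^2}\right)\right]\le2(N+1). \tag{2.2}$$
*Consequently, for every prior $\mu$, with probability at least $1-\delta$, for all $n\le N$ and all $\rho$ simultaneously,*
$$|M_n(\rho)-B_{A_n}(\rho)|\le Cb\,\ell^2\big(\mathrm{KL}(\rho\|\mu)+\ell\big). \tag{2.3}$$

The next theorem allows unbounded increments.

**Theorem 2.3** *Assume (2.1). Given $N$, $\delta$ and $b>0$, there is a $\Sigma$-Brownian motion $B$ such that, for every prior $\mu$, inequality (2.3) holds for all $n\le N$ and all $\rho$ with probability at least*
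$$1-\delta-\frac2{b^2}\sum_{k\le N}\mathbb E\big[|X_k|^2\mathbf 1\{|X_k|>b\}\big].$$

For example, suppose that $\mathbb E|X_k|^q\le1$ for all $k$ and some $q>2$. Then $b=(N/\delta)^{1/q}$ gives probability at least $1-3\delta$.

**Remark 2.1** Suppose that $A_N$ is nonrandom, and consider any set of posteriors with $\mathrm{KL}\le K$. By (2.3), the supremum of $M_N(\rho)$ over this set is within $Cb\ell^2(K+\ell)$ of the corresponding Gaussian supremum. Gaussian upper and lower bounds therefore transfer with no loss in their leading constants. When $A_n$ is random, it need not be independent of $B$ or a stopping time for $B$. In that case one should use Gaussian bounds that are uniform in time.

**Remark 2.2** In $\mathbb R^d$, take $\mu$ uniform on an orthonormal basis. This gives the Euclidean error $Cb\sqrt d\,\ell^2(\ell+\ln d)$, whatever the condition number of $\Sigma$. The factor $b\sqrt d$ is necessary even at one time [8]. We do not claim that our powers of the logarithm are optimal.

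**Remark 2.3** Some structure of the covariances is needed, since general vector martingales cannot be embedded in a Gaussian process as real ones can [15]. We do not treat arbitrary time-varying covariances.

### 2.2 Conditionally symmetric random variables

Now suppose that $X_k$ and $-X_k$ have the same law given $\mathcal F_{k-1}$, and that
$$\mathbb E\big[X_k\otimes X_k\,\big|\,\mathcal F_{k-1},|X_k|\big]=|X_k|^2\Sigma. \tag{2.4}$$
This condition concerns only the direction of $X_k$, and no moment of $|X_k|$ is required. An example is $X_k=\xi_k\phi_k$, where the $\phi_k$ are i.i.d. unit feature vectors, $\phi_k$ is independent of $(\mathcal F_{k-1},\xi_k)$, and $\xi_k$ is any conditionally symmetric real noise. The clock is now the observed variation $V_n=\sum_{k\le n}|X_k|^2$.

**Theorem 2.4** *Under these assumptions, given $N$, $\delta$ and $b>0$, there is a $\Sigma$-Brownian motion $B$ with the following property. For every prior $\mu$, with probability at least $1-\delta$, for all $\rho$ and all $n\le N$ such that $\max_{k\le n}|X_k|\le b$,*
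$$|M_n(\rho)-B_{V_n}(\rho)|\le Cb\,\ell^2\big(\mathrm{KL}(\rho\|\mu)+\ell\big).$$

### 2.3 Finite classes and empirical processes

Let $T=(T_{iz})$ be a finite nonzero real matrix, whose $m$ rows represent hypotheses and whose columns represent observations. Its *factorization norm* $\gamma_2(T)$ is the least $b$ for which $T_{iz}=h_i\cdot\phi_z$ with $|h_i|\le1$ and $|\phi_z|\le b$.

Consider the $\mathbb R^m$-valued martingales with $M_0=0$ whose increments lie in the convex hull of the columns of $T$ and $-T$, and have a constant nonrandom conditional covariance. Let $e_N(T)$ be the infimum of the numbers $x$ with the following property: each such martingale can be coupled with the centered Gaussian random walk $(G_n)$ of the same covariance so that
$$\mathbb P\Big(\max_{n\le N}\|M_n-G_n\|_\infty>x\Big)\le\frac12 .$$

**Theorem 2.5** *For $N\ge\max(m,2)$,*
$$\frac{c\,\gamma_2(T)}{\ln(2m)}\le e_N(T)\le C\,\gamma_2(T)\ln^2N\,\ln(mN).$$
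*The upper bound holds for all $N\ge2$. The lower bound already holds for symmetric i.i.d. increments.*

A Hadamard matrix of order $N$ has entries $\pm1$ and $\gamma_2=\sqrt N$. Thus the Hilbert norm in Theorem 2.2 cannot be replaced by a bound on the individual hypotheses in the support of the prior. Beck [16] used discrepancy theory to obtain lower bounds for Gaussian approximation. Since $\gamma_2$ agrees with hereditary discrepancy up to logarithms [17], Theorem 2.5 makes this connection two-sided.

**Theorem 2.6** *Let $Z_1,Z_2,\ldots$ be i.i.d. in $\mathbb R^d$ with an arbitrary distribution function $F$. There is a centered Gaussian process $\mathbb K(x,n)$ with covariance $(n\wedge n')\big(F(x\wedge x')-F(x)F(x')\big)$ such that, almost surely,*
$$\sup_{x\in\mathbb R^d}\Big|\sum_{k\le n}\big(\mathbf 1\{Z_k\le x\}-F(x)\big)-\mathbb K(x,n)\Big|=O(\ln^{d+3}n).$$

The sharper order $\ln^2n$ is known for $d=1$ [4], and for the uniform law in dimension two at a single sample size [18]. For general $d$ and $F$, the best earlier rate known to us is $n^{1/3}$ times a power of $\ln n$ [19].

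## 3 The proofs of main results

We replace the increments by Gaussian ones, starting from the last, as in Lindeberg's method. Zhai [8] used the Gaussian part already created to make each replacement cheap in Wasserstein distance. We use that idea too, together with Moser's transport along a linear interpolation of densities [20]. The main additional step is Lemma 3.5, which makes one replacement cheap in every direction and at every time scale simultaneously.

We first recall three known facts. Write $\nu$ for the standard Gaussian measure, $\|\cdot\|_p$ for the $L^p$ norm, and $|\cdot|_{\rm HS}$ for the Hilbert-Schmidt norm.

**Lemma 3.1** [21] *If $g\ge0$ is measurable, then $\mathbb E_\rho g\le\mathrm{KL}(\rho\|\mu)+\ln\mathbb E_\mu e^g$.*

**Lemma 3.2** *Let $g\in C^2(\mathbb R^m)$ have a bounded Hessian and be orthogonal in $L^2(\nu)$ to all affine functions. Then*
$$\|g\|_{L^p(\nu)}\le3p\sup_z|\nabla^2g(z)|_{\rm HS},\qquad p\ge2.$$

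Indeed, the Maurey-Pisier inequality [22, Theorem 2.2] gives
$$\Big\|f-\int f\,d\nu\Big\|_p\le\frac\pi2\sqrt p\,\big\||\nabla f|_{\rm HS}\big\|_p$$
for maps $f$ with values in a Euclidean space. Apply this to $g$ and to $\nabla g$, both of which have mean zero.

**Lemma 3.3** [23, Theorem 8.2.1] *Let $(\pi_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures on $\mathbb R^m$. Suppose that $\partial_t\pi_t+\operatorname{div}(v_t\pi_t)=0$ in the sense of distributions, for a Borel field with $\int_0^1\!\int|v_t|^2d\pi_t\,dt<\infty$. Then there is a random absolutely continuous curve $(y_t)$ such that $y_t$ has law $\pi_t$ and $\dot y_t=v_t(y_t)$ for almost every $t$.*

For a random vector $\eta$, put
$$\kappa(\eta)=\sup_{|H|_{\rm HS}\le1}\|\eta\cdot H\eta\|_2 .$$
If $\eta$ is centered with covariance $S$, let $\eta^\circ$ denote a centered Gaussian vector with the same covariance. Jensen's inequality gives $|S|_{\rm HS}\le\kappa(\eta)$. For symmetric $H$,
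$$\mathbb E(\eta^\circ\cdot H\eta^\circ)^2=(\operatorname{tr}SH)^2+2|S^{1/2}HS^{1/2}|_{\rm HS}^2.$$
Hence
$$\kappa(\eta^\circ)\le\sqrt3\,\kappa(\eta). \tag{3.1}$$

**Lemma 3.4** *Let $\eta$ be centered in $\mathbb R^m$ with $|\eta|^2\le1/(8\ell^2)$, and let $Z\sim\nu$ be independent of $\eta$ and $\eta^\circ$. Let $(\Phi_\tau)_{\tau\ge0}$ be a $C^1$ path of linear contractions with $\Phi_0=I$, $\Phi_\infty=0$ and $\int_0^\infty\|\dot\Phi_\tau\|d\tau<\infty$. There are random vectors satisfying*
$$U\sim\eta+Z,\qquad U^\circ\sim\eta^\circ+Z,\qquad U-U^\circ=D+D',$$
*such that, for every vector $a$, every matrix $Q$ and every $p\ge2$,*
$$\|a\cdot D\|_p\le Cp\int_0^\infty\|a\cdot\dot\Phi_\tau\eta\|_2\,\kappa(\Phi_\tau\eta)\,d\tau, \tag{3.2}$$
$$\mathbb E|QD'|\le Ce^{-\ell}\int_0^\infty\big(\mathbb E|Q\dot\Phi_\tau\eta|^2\big)^{1/2}d\tau. \tag{3.3}$$

*Proof* Let $e_v(z)=\exp(v\cdot z-|v|^2/2)$, which is the density of $v+Z$ with respect to $\nu$. For a family of functions $k=(k_v)$, define the vector field
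$$u[k]=\int_0^\infty\Big(\mathbb E\big[\dot\Phi_\tau\eta\;k_{\Phi_\tau\eta}\big]-\mathbb E\big[\dot\Phi_\tau\eta^\circ\,k_{\Phi_\tau\eta^\circ}\big]\Big)d\tau .$$
With $S$ the covariance of $\eta$, we have
$$\mathbb Ee^{2\ell^2|\eta|^2}\le2,\qquad \mathbb Ee^{2\ell^2|\eta^\circ|^2}\le(1-4\ell^2\operatorname{tr}S)^{-1/2}\le2. \tag{3.4}$$
Thus $u[k]$ converges in $L^2(\nu)$ whenever $\|k_v\|_2\le Ce^{\ell^2|v|^2}$. This covers all the families used below.

Put $u=u[(e_v)]$. For a test function $g$, differentiate $\mathbb Eg(\Phi_\tau\eta+Z)$ and $\mathbb Eg(\Phi_\tau\eta^\circ+Z)$ in $\tau$, integrate over $[0,\infty)$, and subtract. We obtain
$$\mathbb Eg(\eta^\circ+Z)-\mathbb Eg(\eta+Z)=\int\nabla g\cdot u\,d\nu. \tag{3.5}$$

Next we split $u$. Let $f$ equal the exponential function on $(-\infty,1]$, and its second-order Taylor polynomial at $1$ on $(1,\infty)$. Put $r=\exp-f$. Then $f\in C^2$, and
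$$0\le f''\le e,\qquad 0\le r(x)\le e^{1-\ell+\ell x}.$$
Write $f_v(z)=f(v\cdot z-|v|^2/2)$, and define $r_v$ in the same way.

Let $\Pi$ be the projection in $L^2(\nu)$ onto the orthogonal complement of the affine functions. We have $e_v-\Pi e_v=1+v\cdot z$, and the first two moments of $\eta$ and $\eta^\circ$ agree. Therefore
$$u=u_1+u_2,\qquad u_1=u[(\Pi f_v)],\quad u_2=u[(\Pi r_v)].$$

Fix $\tau$, and put $\alpha=a\cdot\dot\Phi_\tau\eta$ and $y=\Phi_\tau\eta$. The function $\mathbb E[\alpha\,\Pi f_y]$ is orthogonal to the affine functions. Its Hessian at $z$ is
$$\mathbb E\big[\alpha f''(y\cdot z-|y|^2/2)\,y\otimes y\big].$$
By duality and the Cauchy-Schwarz inequality, this matrix has Hilbert-Schmidt norm at most $e\|\alpha\|_2\kappa(y)$. The same argument applies to $\eta^\circ$. Lemma 3.2 and (3.1) now show that $\|a\cdot u_1\|_{L^p(\nu)}$ is bounded by the right side of (3.2).

Also $\|\Pi r_v\|_2\le\|r_v\|_2\le e^{1-\ell+\ell^2|v|^2}$. By the Cauchy-Schwarz inequality and (3.4), $\|Qu_2\|_{L^2(\nu)}$ is bounded by the right side of (3.3).

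Finally, let $q_t=(1-t)\mathbb Ee_\eta+t\,\mathbb Ee_{\eta^\circ}$. Both vectors are centered, so Jensen's inequality gives $q_t\ge e^{-\operatorname{tr}S/2}\ge1/2$. By (3.5), Lemma 3.3 applies to $\pi_t=q_t\nu$ and $v_t=u/q_t$. Take $U=y_0$, $U^\circ=y_1$, and
$$D=-\int_0^1\frac{u_1}{q_t}(y_t)\,dt,\qquad D'=-\int_0^1\frac{u_2}{q_t}(y_t)\,dt .$$
For every $t$,
$$\mathbb E\Big|\frac{a\cdot u_1}{q_t}(y_t)\Big|^p\le2^{p-1}\int|a\cdot u_1|^pd\nu,\qquad \mathbb E\Big|\frac{Qu_2}{q_t}(y_t)\Big|=\int|Qu_2|\,d\nu .$$
Minkowski's inequality completes the proof. □

In the next two lemmas, $\Sigma$ is a nonnegative $d\times d$ matrix with trace at most one. We put
$$J=\lceil\log_2N\rceil,\qquad s=8\ell^2(J+1),\qquad \Lambda_j=2^{j-3}\Sigma+sI\quad(0\le j\le J).$$

**Lemma 3.5** *Let $\xi$ be centered in $\mathbb R^d$, with $|\xi|\le1$ and covariance $w\Sigma$, where $0<w\le1$. Let $Z_j\sim N(0,\Lambda_j)$ be independent of each other and of $\xi,\xi^\circ$. There is a coupling of*
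$$U\sim(\xi+Z_j)_{j=0}^J\quad\text{and}\quad U^\circ\sim(\xi^\circ+Z_j)_{j=0}^J$$
*with $U_j-U_j^\circ=D_j+D_j'$, such that, for all $j$, all $|h|\le1$ and all $p\ge2$,*
$$\|h\cdot D_j\|_p\le CpJ\,w\,2^{-j},\qquad \mathbb E|D_j'|\le C2^{J/2}e^{-\ell}. \tag{3.6}$$
*The joint law can be chosen as a Borel function of $w$ and the law of $\xi$.*

*Proof* The vector $\eta=(\Lambda_j^{-1/2}\xi)_j$ satisfies $|\eta|^2\le(J+1)/s=1/(8\ell^2)$. Apply Lemma 3.4 with the block diagonal path
$$\Phi_\tau=\bigoplus_{j=0}^J\Lambda_j^{1/2}(\Lambda_j+2^{-j}\tau I)^{-1/2},$$
and multiply block $j$ of the resulting vectors by $\Lambda_j^{1/2}$.

The blocks $y_j=(\Lambda_j+2^{-j}\tau I)^{-1/2}\xi$ of $\Phi_\tau\eta$ satisfy
$$|y_j|^2\le2^j/\tau,\qquad \operatorname{Cov}(y_j)\preceq8w2^{-j}I .$$
Let $H=(H_{ij})$ be a block matrix. For each pair $i,j$, use the first bound for the smaller index and the second bound for the larger index. This gives
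$$\mathbb E(y_i\cdot H_{ij}y_j)^2\le\frac{8w}{\tau}\,2^{-|i-j|}|H_{ij}|_{\rm HS}^2 .$$
The triangle and Cauchy-Schwarz inequalities then yield
$$\kappa(\Phi_\tau\eta)^2\le\frac{8w}\tau\sum_{i,j}2^{-|i-j|}\le\frac{24w(J+1)}{\tau}. \tag{3.7}$$

Fix $j$ and put $v=2^{-j}\tau$. Let $Q$ select block $j$ and multiply it by $\Lambda_j^{1/2}$. Then
$$Q\dot\Phi_\tau\eta=-2^{-j-1}\Lambda_j^{1/2}(\Lambda_j+vI)^{-3/2}\xi. \tag{3.8}$$
The matrices $\Sigma$ and $\Lambda_j$ commute, and $\Sigma\preceq2^{3-j}\Lambda_j$. Hence
$$\|h\cdot Q\dot\Phi_\tau\eta\|_2^2\le2w2^{-3j}g(v),\qquad g(v)=h\cdot\Lambda_j^2(\Lambda_j+vI)^{-3}h .$$
By (3.2) and (3.7),
$$\|h\cdot D_j\|_p\le Cp\,w\,2^{-j}\sqrt J\int_0^\infty\sqrt{g(v)/v}\,dv .$$

The spectrum of $\Lambda_j$ lies in $[s,s']$, where $s'=2^{J+1}s$. Therefore
$$g(v)\le\frac1s,\qquad g(v)\le\frac{s'^2}{v^3},\qquad\int_0^\infty g(v)\,dv\le\frac12 .$$
Use the first bound on $(0,s)$ and the second on $(s',\infty)$. On $(s,s')$ use the third with the Cauchy-Schwarz inequality. It follows that
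$$\int_0^\infty\sqrt{g(v)/v}\,dv\le3+\sqrt{\ln(s'/s)}\le C\sqrt J,$$
which proves the first part of (3.6). By (3.8), the integral in (3.3) is at most
$$\frac12\int_0^\infty\sqrt{s'}\,(s+v)^{-3/2}dv=\sqrt{s'/s},$$
which proves the second part.

The admissible joint laws of $(U,U^\circ,D)$ form a nonempty tight set. The marginals depend continuously on $w$ and the law of $\xi$, and the left sides of (3.6) are lower semicontinuous under weak convergence. The relation of admissibility is therefore closed and has compact sections. It has a Borel selection by [24, Theorem 18.18]. □

We now place the $J+1$ blocks along the time axis. Functions of $t\in\{1,\ldots,N\}$ are regarded as column vectors. For $a\ge0$, put $K_a(t,t')=(t\wedge t'-a)_+$. This is the covariance of a real Brownian motion that starts at time $a$.

**Lemma 3.6** *There is a nonnegative definite $N\times N$ matrix $L$, with diagonal entries $4(J+1)$, that has the following property. For $a\ge0$ and $0<w\le1$, the function $\chi(t)=\min\{1,(t-a)_+/w\}$ can be written as $\sum_{j=0}^J\psi_j(t)$, where $0\le\psi_j\le1$, where $\psi_j(t)=0$ unless $t-2^{j+1}\le a<t$, and where*
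$$\sum_{j=0}^J\psi_j\psi_j^{\top}\otimes\Lambda_j\preceq K_{a+w}\otimes\Sigma+sL\otimes I. \tag{3.9}$$

*Proof* Let $t_0=\lfloor a\rfloor+1$. On the integers, $\chi$ vanishes before $t_0$ and equals one after $t_0$. Let $\psi_0=\chi\mathbf 1_{\{t_0,t_0+1\}}$. For $j\ge1$, let $\psi_j$ be the piecewise linear tent with values $0,1,0$ at $t_0+2^{j-1}$, $t_0+2^j$, $t_0+2^{j+1}$. Since $2^J\ge N$, the sum and the supports are as stated.

For $j\geq1$, the kernel $L_j(t,t')=(1-|t-t'|/2^{j-1})_+$ is nonnegative definite on $\mathbb Z$, being the normalized autocorrelation of an indicator function. Moreover,
$$\psi_j=L_j(\cdot,t_0+2^j)+\tfrac12L_j(\cdot,t_0+3\cdot2^{j-1}).$$
The Cauchy-Schwarz inequality for $L_j$ gives $\psi_j\psi_j^\top\preceq\frac94L_j$. Also $\psi_0\psi_0^\top\preceq2I$ and $\Lambda_0\preceq2sI$. Take $L=4(I+\sum_{j=1}^JL_j)$. It remains to prove
$$\sum_{j=1}^J2^j\psi_j\psi_j^\top\preceq6K_{a+w}. \tag{3.10}$$

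Let $f=\sum_{j=1}^Jc_j\psi_j$, viewed as a function on the real line, and put $c_0=c_{J+1}=0$. This function vanishes up to $t_0+1>a+w$, and
$$\int f'^2=\sum_{j=0}^J2^{-j}(c_{j+1}-c_j)^2\le6\sum_{j=1}^J2^{-j}c_j^2 .$$
For $x\in\mathbb R^N$ we have $x\cdot f=\int_{a+w}^\infty f'(v)\sum_{t>v}x_t\,dv$. Hence
$$(x\cdot f)^2\le(x\cdot K_{a+w}x)\int f'^2.$$
The choice $c_j=2^j\,x\cdot\psi_j$ gives (3.10). □

*Proof of Theorem 2.2* By scaling we may take $b=1$. Then $w_k\le1$ and $A_N\le N$. Put $\Delta(h)=\max_{n\le N}|M_n(h)-B_{A_n}(h)|$. We shall construct $B$ and nonnegative variables $R$ and $\Delta_0(h),\ldots,\Delta_N(h)$, where $R$ does not involve $h$, such that
$$\Delta(h)\le R+\max_{0\le t\le N}\Delta_t(h),\qquad \mathbb ER\le C\delta,\qquad\|\Delta_t(h)\|_p\le Cp\,\ell^2\quad(p\ge2). \tag{3.11}$$

*Step 1: reduction to finite dimension.* Let $P$ project onto finitely many eigenvectors of $\Sigma$, chosen so that $N\operatorname{tr}((I-P)\Sigma)\le\delta^2$. Doob's inequality gives $\mathbb E\max_{n\le N}|(I-P)M_n|\le2\delta$. The same bound holds on $[0,N]$ for an independent Brownian motion with covariance $(I-P)\Sigma$. Both maxima can be included in $R$. It is therefore enough to prove (3.11) in $\mathbb R^d$, assuming (2.1) with $\operatorname{tr}\Sigma\le1$, $|X_k|\le1$ and $w_k\le1$.

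*Step 2: backward replacement.* Put $\Gamma_a=K_a\otimes\Sigma+sL\otimes I$. If $w_k>0$, let $\chi_k$ and $\psi_{k,j}$ be given by Lemma 3.6 with $a=A_{k-1}$ and $w=w_k$. They are $\mathcal F_{k-1}$-measurable. Indices with $w_k=0$ have $X_k=0$ and are omitted from the sums below. Let
$$Y(t)=\sum_{k\le N}\chi_k(t)X_k .$$

We construct $\zeta_N,\ldots,\zeta_0$ in $(\mathbb R^d)^N$ such that
$$\text{given }\mathcal F_k,\quad\zeta_k\sim N(0,\Gamma_{A_k}). \tag{3.12}$$
Start with $\zeta_N(t)=\widetilde B_{(t-A_N)_+}+W(t)$. Here $\widetilde B$ is a Brownian motion with covariance $\Sigma$, and $W\sim N(0,sL\otimes I)$. They are independent of each other and of $\mathcal F_N$.

Suppose that $\zeta_k$ has been built. If $w_k=0$, put $\zeta_{k-1}=\zeta_k$. Otherwise, argue conditionally on $\mathcal F_{k-1}$. Since $A_k$ is $\mathcal F_{k-1}$-measurable, (3.12) shows that $\zeta_k$ is Gaussian and independent of $X_k$. By (3.9), the identity
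$$\chi_kX_k+\zeta_k=\sum_{j=0}^J\psi_{k,j}U_{k,j}+\zeta_k' \tag{3.13}$$
holds in conditional law, with the following choices:

- $(U_k,U_k^\circ,D_k,D_k')$ is the coupling of Lemma 3.5 for the conditional law of $X_k$;
- $\zeta_k'$ is an independent centered Gaussian vector with covariance $\Gamma_{A_k}-\sum_j\psi_{k,j}\psi_{k,j}^\top\otimes\Lambda_j$.

Using fresh randomness, sample these variables from their regular conditional distribution given that the right side of (3.13) equals the observed left side. Then (3.13) holds almost surely, and the variables have the prescribed joint law given $\mathcal F_{k-1}$.

Let $\beta_k$ be a fresh Brownian bridge with covariance $\Sigma$ on $[A_{k-1},A_k]$, extended by zero. Define
$$\zeta_{k-1}=\sum_{j=0}^J\psi_{k,j}U_{k,j}^\circ+\zeta_k'+\beta_k .$$
Given $\mathcal F_{k-1}$, this vector is centered Gaussian with covariance
$$w_k\chi_k\chi_k^\top\otimes\Sigma+\Gamma_{A_k}+\operatorname{Cov}(\beta_k\,|\,\mathcal F_{k-1})=\Gamma_{A_{k-1}}.$$
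The equality is the decomposition of Brownian motion into its increment over an interval, the bridge on that interval, and the later motion. This proves (3.12) for $k-1$.

At the end, $\zeta_0\sim N(0,\Gamma_0)$. By conditional sampling once more, write $\zeta_0(t)=B_t+W'(t)$, where $B$ is a Brownian motion with covariance $\Sigma$ and $W'$ has the law of $W$. Summing (3.13) over $k$ gives, for integers $1\le t\le A_N$,
$$Y(t)-B_t=W'(t)-W(t)-\sum_k\beta_k(t)+\sum_{j=0}^J\sum_k\psi_{k,j}(t)(D_{k,j}+D_{k,j}'). \tag{3.14}$$

*Step 3: the error at integer times.* Put $R=\sum_{k,j}|D_{k,j}'|$. By (3.6) and the definition of $\ell$,
$$\mathbb ER\le CN(J+1)2^{J/2}e^{-\ell}\le C\delta .$$

Fix $t$, $h$ and $p\ge2$. The variables $h\cdot W(t)$ and $h\cdot W'(t)$ are Gaussian with variance at most $4s(J+1)\le C\ell^4$. Next, $\beta_k(t)$ vanishes outside the event $\{A_{k-1}<t<A_k\}\in\mathcal F_{k-1}$. These events are disjoint, so
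$$\Big\|\sum_kh\cdot\beta_k(t)\Big\|_p\le\sqrt p .$$

For the remaining terms, fix $j$ and put $c_k=w_k\psi_{k,j}(t)$. These weights are predictable. The support property in Lemma 3.6 gives $\sum_kc_k\le2^{j+1}+1\le2^{j+2}$. By Hölder's inequality and (3.6), applied conditionally,
$$\mathbb E\Big(\sum_k\psi_{k,j}(t)|h\cdot D_{k,j}|\Big)^p\le2^{(j+2)(p-1)}\,\mathbb E\sum_kc_k\,\mathbb E\Big[\frac{|h\cdot D_{k,j}|^p}{w_k^p}\,\Big|\,\mathcal F_{k-1}\Big]\le(CpJ)^p .$$
The sum over $j$ therefore has $L^p$ norm at most $CpJ^2\le Cp\ell^2$.

*Step 4: the error at the times $A_n$.* Let $t=\lfloor A_n\rfloor$, and put $Y(0)=0$. At most one interval $(A_{k-1},A_k)$ contains $t$. Hence
$$|h\cdot(M_n-Y(t))|\le1+\max_{i\le N}\Big|\sum_{k\le i}X_k(h)\mathbf 1\{t\le A_{k-1},\,A_k\le t+1\}\Big| .$$
For each fixed $t$, the martingale on the right has jumps and predictable variation at most one. Freedman's inequality [25] bounds the tail of its maximum by $2\exp(-x^2/(2+2x))$, so this maximum has $L^p$ norm at most $Cp$. The oscillation of $B(h)$ on $[t,t+1]$ has $L^p$ norm at most $C\sqrt p$.

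Let $\Delta_t(h)$ be the sum of these two bounds and, when $t\ge1$, the absolute $h$-components of the terms on the right of (3.14) other than the $D_{k,j}'$. This proves (3.11).

*Step 5: conclusion.* By Markov's inequality, $\Omega_0=\{R\le C\}$ has probability at least $1-\delta/2$ for a suitable $C$. Expanding the exponential and using (3.11), we obtain
$$\mathbb E\exp\big((C+\Delta_t(h))/(C'\ell^2)\big)\le2$$
for an absolute constant $C'$. Summing over $t$ proves (2.2).

By (2.2), Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_{\mu(h)}\exp\big(\Delta(h)/(C'\ell^2)\big)\le4(N+1)/\delta\le e^\ell .$$
On this event, Lemma 3.1 gives (2.3) for all $\rho$. □

*Proof of Theorem 2.3* Every nonnegative trace class operator $S$ is the covariance of a symmetric vector of norm $\sqrt{\operatorname{tr}S}$. To see this for $S\ne0$, fix an orthonormal basis $(e_i)$, choose $i$ with probability $|S^{1/2}e_i|^2/\operatorname{tr}S$, and take
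$$\pm\sqrt{\operatorname{tr}S}\;\frac{S^{1/2}e_i}{|S^{1/2}e_i|}$$
with a random sign. This construction is measurable in $S$.

Put $\varepsilon_k=b^{-2}\mathbb E[|X_k|^2\mathbf 1\{|X_k|>b\}|\mathcal F_{k-1}]$. If $\varepsilon_k=0$, set $X_k'=X_k$. If $\varepsilon_k>1$, set $X_k'=0$.

In the remaining case, take an independent uniform variable $u_k$ on $[0,1]$ and let
$$\Omega_k=\{|X_k|>b\}\cup\{u_k\le\varepsilon_k\}.$$
The conditional probability of $\Omega_k$ lies between $\varepsilon_k$ and $2\varepsilon_k$. Let $m_k$ and $S_k$ be the mean and covariance of $X_k$ given $\mathcal F_{k-1}$ and $\Omega_k$. Then
$$|m_k|^2+\operatorname{tr}S_k\le\frac{\varepsilon_kb^2+\varepsilon_kb^2}{\varepsilon_k}=2b^2 .$$
Outside $\Omega_k$, put $X_k'=X_k$. On $\Omega_k$, let $X_k'$ be $m_k$ plus a fresh symmetric vector with covariance $S_k$, constructed as above. This preserves the first two conditional moments, and $|X_k'|\le2b$.

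Enlarge the filtration by the auxiliary variables as they are used. Then $(X_k')$ satisfies (2.1) with $w_k'=w_k\mathbf 1\{\varepsilon_k\le1\}$. The probability that $(X_k',w_k')\ne(X_k,w_k)$ for some $k\le N$ is at most $2\sum_k\mathbb E\varepsilon_k$. Apply Theorem 2.2 to $(X_k')$. □

*Proof of Theorem 2.4* Put $\mathcal G_{k-1}=\mathcal F_{k-1}\vee\sigma(|X_k|)$. These $\sigma$-fields increase, and $X_k$ remains symmetric given $\mathcal G_{k-1}$. By (2.4), the vectors $X_k\mathbf 1\{|X_k|\le b\}$ satisfy (2.1) for $(\mathcal G_k)$, with $w_k=|X_k|^2\mathbf 1\{|X_k|\le b\}$. Apply Theorem 2.2. □

*Proof of Theorem 2.5* Take an optimal factorization $T_{iz}=h_i\cdot\phi_z$. After projecting the $\phi_z$, we may assume that the $h_i$ span $\mathcal X$. The map $x\mapsto(h_i\cdot x)_i$ is then injective. Its inverse sends each admissible martingale to a martingale with constant conditional covariance and increments of norm at most $\gamma_2(T)$. Apply (2.3) with $\delta=1/2$, the uniform prior on the $h_i$, and point masses as posteriors. This gives the upper bound.

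For the lower bound we use a volume argument in the manner of Lovász, Spencer and Vesztergombi [26]. Matoušek, Nikolov and Talwar [17] proved that, for some $r$, the matrix $T$ has an $r\times r$ submatrix $T'$ with
$$\theta:=|\det T'|^{1/r}\ge\frac{c\,\gamma_2(T)}{\ln(2m)} .$$
Let the increments be i.i.d. and uniform on the corresponding $r$ columns of $T$ and their negatives. On the selected rows, $M_N$ lies in $T'\mathbb Z^r$, while $G_N=T'g$ with $g\sim N(0,(N/r)I)$.

A one-dimensional Gaussian density of variance at least one has sum at most $2$ over any translate of $\mathbb Z$. Since $N\ge r$, it follows that $\mathbb P(g\in\mathbb Z^r+O)\le2^r\operatorname{vol}(O)$ for every Borel set $O$. Take $O=(T')^{-1}[-\theta/12,\theta/12]^r$, which has volume $6^{-r}$. Under every coupling,
$$\mathbb P\big(\|M_N-G_N\|_\infty\le\theta/12\big)\le3^{-r}<\tfrac12 .$$
Hence $e_N(T)\ge\theta/12$. □

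*Proof of Theorem 2.6* Each coordinate of $Z_k$ can be represented as its marginal quantile function applied to a uniform variable. We may therefore assume that $Z_k\in(0,1]^d$ has uniform marginals. Then $|F(x)-F(x')|\le\|x-x'\|_1$.

Fix $N$, and consider the products of dyadic intervals of length at least $2^{-J}$. Each point lies in $(J+1)^d$ of these boxes. If $x$ belongs to the grid of mesh $2^{-J}$, then $(0,x]$ is a disjoint union of at most $(J+1)^d$ of them. The two incidence vectors, suitably rescaled, give
$$\mathbf 1\{z\le x\}=h_x\cdot\phi(z),\qquad|h_x|\le1,\qquad|\phi(z)|=(J+1)^d .$$
Apply Theorem 2.2 to $X_k=\phi(Z_k)-\mathbb E\phi(Z_k)$, with $\delta=N^{-2}$ and the uniform prior on the grid. With probability at least $1-N^{-2}$, the error is at most $C_d\ln^{d+3}N$ at all grid points and all $n\le N$.

The Gaussian variables obtained have the covariance of $\mathbb K$. Extend them by conditional sampling to a version of $\mathbb K$ that is continuous in $x$. The empirical count is monotone in $x$, and $nF$ varies by at most $d$ on a grid cell. Thus the error inside a cell is at most the largest error at its corners, plus $d$, plus the oscillation of $\mathbb K(\cdot,n)$ on the cell.

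We have $\mathbb E(\mathbb K(x,n)-\mathbb K(x',n))^2\le N\|x-x'\|_1$. By Dudley's entropy bound, each oscillation has mean at most $C_d$. By Gaussian concentration and a union bound, all of them are at most $C_d\sqrt{\ln N}$ with probability at least $1-N^{-2}$.

Finally, split the sample into consecutive blocks of lengths $N_i=2^{2^i}$. Perform this construction independently on each block and concatenate the Gaussian increments. By the Borel-Cantelli lemma, almost surely the error up to the end of block $i$ is
$$O\Big(\sum_{j\le i}\ln^{d+3}N_j\Big)=O(\ln^{d+3}N_i).$$
For $n$ in block $i$ we have $\ln N_i=2\ln N_{i-1}\le2\ln n$, and the theorem follows. □
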